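\documentclass[11pt]{report}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\wt}{\widehat{\theta}}
\newcommand{\oR}{\overline{R}}
\newcommand{\ol}{\overline{\ell}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\title{Annealing without Overfitting:\\ A Second Law for Statistical Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\chapter*{Preface}

A Gibbs posterior distribution overfits when it is cooled too much, and much of adaptive PAC-Bayesian theory is about deciding where to stop. We show that this decision can be dispensed with. Suppose that, while the temperature is lowered, the training examples misclassified by the current rule are discarded at a certain explicit rate. Then the \emph{unobserved} expected error rate satisfies an exact identity of Jarzynski's type, whatever the model, the prior and the distribution of the data. A second law follows: in mean, the expected error rate never exceeds its average over any initial part of the run. This is true for any sampler that leaves the posterior invariant, whether it mixes or not. With an exact sampler we obtain an estimator that has no tuning parameter and satisfies local relative bounds at all temperatures. Its fast rates do not require the best rule to be unique. It is enough that the prior be some unknown mixture of priors, each satisfying a margin assumption around a minimizer of its own, and the number of components does not enter the bound. Such rates cannot in general be certified from the data, and choosing the temperature on a validation sample can miss them by a power of the sample size.

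\chapter*{Introduction}

Let $(\ell_\theta)_{\theta\in\Theta}$ be a jointly measurable family of loss functions with values in $[0,1]$, all spaces being standard Borel. The case to keep in mind is classification, where an example is a pair $Z=(X,Y)$ and $\ell_\theta(Z)=\mathbf 1[f_\theta(X)\neq Y]$. Examples are drawn independently from an unknown distribution $P$, and a prior distribution $\pi$ is given on $\Theta$. We keep the notation of \citet{Catoni}. Thus $\pi(h)$ is the integral of $h$, $\pi_{\exp(h)}$ is the probability measure whose density with respect to $\pi$ is proportional to $\exp(h)$, and $\K$ is the Kullback divergence. The symbol $\PP$ stands for probability and expectation with respect to the sample and to all auxiliary randomness.

We let the sample $S_0$ have a Poisson distributed size with mean $N$, because this makes our identities exact. Little is lost. Given $n$ examples, one may take $N=n/2$ and use a Poisson number of them; the supply runs out with probability at most $\exp(-n/6)$. We put
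\[
R(\theta)=P(\ell_\theta),\qquad r(\theta)=\frac1N\sum_{z\in S_0}\ell_\theta(z),\qquad M'(\theta,\theta')=P\bigl[(\ell_\theta-\ell_{\theta'})^2\bigr],
\]
and $R^*=\inf_\Theta R$.

Building on \citet{McAllester}, Catoni analysed the Gibbs posterior $\pi_{\exp(-\lambda r)}$ by comparing it with the unobserved Gibbs prior $\pi_{\exp(-\beta R)}$. Suppose that the margin assumption of \citet{MT} and \citet{Tsybakov} holds around some $\widetilde\theta$, and that the prior has dimension $d$:
\begin{equation}\label{classical}
R(\theta)-R^*\ge c\,M'(\theta,\widetilde\theta)^\kappa\quad(\theta\in\Theta),\qquad
\pi_{\exp(-\gamma R)}(R)-R^*\le \frac d\gamma\quad(\gamma>0). \tag{A}
\end{equation}
He proved that the right choice of $\lambda$ gives the optimal rate $(d/N)^{\kappa/(2\kappa-1)}$, and that $\lambda$ can be chosen from the data up to $\log\log N$ factors \citep[Corollary 1.4.7 and Theorem 2.2.11]{Catoni}.

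Two difficulties remain. The first is that cooling is dangerous. The energy being lowered is $r$, the energy that matters is $R$, and past an unknown temperature the second may rise again \citep{GL,ZOS}. The second difficulty is that the temperature is chosen by comparing candidates, and two rules can be compared with an accuracy better than $N^{-1/2}$ only when they are close for $M'$. Assumption \eqref{classical} provides for this by forcing all good rules to be close to each other. It fails as soon as two minimizers of $R$ have different losses, which easily happens in a misspecified non-convex model. To our knowledge, the later fast rates for exponential weights in classification rest on assumptions of the same kind \citep{Grunwald,KGE,WY}. For the square loss, curvature can replace them \citep{MVZ}. \citet{Koltchinskii} does allow several minimizers, but for empirical risk minimization, with bounds in terms of suprema of the empirical process that prior mass does not control.

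Our approach rests on three ideas.
\begin{itemize}
\item The sample is made part of the thermodynamic system. There is a joint measure on parameters and samples under which the parameter follows the Gibbs posterior given the sample, while its marginal distribution is exactly the Gibbs prior. A physicist would call it the annealed measure. Poisson auxiliary variables were used in this way, for minibatch Monte Carlo, by \citet{ZD}.
\item Lowering the temperature of this measure takes two operations. One is to discard some examples, and needs no knowledge of $P$. The other is to multiply by $\exp(-R\,d\beta)$. The algorithm performs the first and leaves the second to the analysis. The resulting process $(\theta_\beta)$ satisfies, for any test function $h\ge0$,
\[
\PP\Bigl[\exp\Bigl(-\int_0^\beta R(\theta_t)\,dt\Bigr)h(\theta_\beta)\Bigr]=\pi\bigl[\exp(-\beta R)\,h\bigr].
\]
The mechanism is that of \citet{Jarzynski}, \citet{Crooks} and \citet{Neal}. What is new is that the energy is $R$, although the process sees only one finite sample.
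\item Jensen's inequality turns this identity into a differential inequality for the expected error rate. It shows that whatever has been achieved up to some temperature is kept at all lower temperatures, so that the best temperature does not have to be found.
\end{itemize}

The first chapter carries this out. Its main result, Theorem \ref{secondlaw}, states that
\[
\PP\bigl[R(\theta_\beta)\bigr]\le\inf_{0<k\le\beta}\ \frac1k\int_0^k\PP\bigl[R(\theta_t)\bigr]\,dt,
\]
together with a deviation bound along the actual run. There is no complexity term and no mixing assumption. The closest earlier result we know is that of \citet{Harel}, who use the monotonicity of the Kullback divergence under a Markov process to bound, also without mixing, the gap between test and training errors by a quantity of order $\sqrt{\beta/N}$. Their bound degrades as the temperature decreases, whereas ours can only improve. Monotonicity in the sample size \citep{Bousquet} is a different question, since here no new data arrive during the run.

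The second chapter studies the estimator $\wt$ obtained with an exact sampler. Theorem \ref{main} is an oracle inequality that holds for every representation of $\pi$ as a mixture. When each component satisfies \eqref{classical} with its own $\widetilde\theta$, it gives, with probability at least $1-\epsilon$,
\[
R(\wt)-R^*\le C\,c^{-\frac1{2\kappa-1}}\Bigl(\frac{d+\Delta+\log(1/\epsilon)}N\Bigr)^{\frac\kappa{2\kappa-1}} .
\]
The estimator knows neither the mixture nor $c$, $\kappa$, $d$ or $\epsilon$. The term $\Delta$ measures how much the dimensions of the components differ. It vanishes for a single component, stays bounded for a non-degenerate manifold of minimizers, and is never of larger order than $d\log N$. The appendix gives two examples, in which the ordinary Gibbs posterior fails when it is cooled as far as ours and when it is tuned by validation.

These results have limitations. The losses are bounded and, unlike Catoni, we need identically distributed examples. The second chapter requires exact draws from the posterior, and its constants are large. Finally, we show that $\Delta$ can be removed when the temperature is known (Proposition \ref{tuned}), but we do not know whether it can be removed adaptively.

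\chapter{Annealing with a shrinking sample}

\section{Basic identity}

\subsection{The annealed measure}

Samples are treated as finite multisets. Let $\Po_\nu$ be the law of the Poisson process with finite intensity measure $\nu$. We use three standard facts \citep{LP}, in which $\phi$ is bounded and $\phi$ and $f$ are non-negative and measurable.
\begin{enumerate}
\item[(a)] We have $\Po_\nu\bigl[\prod_{z\in S}\phi(z)\bigr]=\exp[\nu(\phi-1)]$. The product divided by its mean is the density of $\Po_{\phi\nu}$ with respect to $\Po_\nu$.
\item[(b)] When $\phi\le1$, keeping each point $z$ independently with probability $\phi(z)$ turns $\Po_\nu$ into $\Po_{\phi\nu}$.
\item[(c)] (Mecke's formula.) If the sum runs over ordered $j$-tuples of points taken from $S$ without replacement, then
\[
\Po_\nu\Bigl[\sum f(z_1,\dots,z_j;S-z_1-\dots-z_j)\Bigr]=\int\Po_\nu\bigl[f(z_1,\dots,z_j;S)\bigr]\,\nu(dz_1)\cdots\nu(dz_j).
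\]
\end{enumerate}

The law of $S_0$ is $\Po=\Po_{NP}$. For $0\le\beta<N$ we put
\[
L_\beta(\theta,S)=\prod_{z\in S}\Bigl(1-\frac\beta N\ell_\theta(z)\Bigr),\qquad Z_\beta(S)=\pi\bigl[L_\beta(\cdot,S)\bigr],\qquad \frac{d\rho_{\beta,S}}{d\pi}=\frac{L_\beta(\cdot,S)}{Z_\beta(S)} .
\]
In classification, $\rho_{\beta,S_0}$ is the usual Gibbs posterior $\pi_{\exp(-\lambda r)}$, with $\beta=N[1-\exp(-\lambda/N)]$.

Let $\Po_{\beta,\theta}$ be the Poisson law with intensity $(N-\beta\ell_\theta)P$. By (a), its density with respect to $\Po$ is $\exp[\beta R(\theta)]L_\beta(\theta,\cdot)$. The measure $\Gamma_\beta=L_\beta\cdot(\pi\otimes\Po)$ can therefore be factorized in two ways:
\begin{align}
\Gamma_\beta(d\theta,dS)&=Z_\beta(S)\,\Po(dS)\,\rho_{\beta,S}(d\theta)\label{first}\\
&=\exp[-\beta R(\theta)]\,\pi(d\theta)\,\Po_{\beta,\theta}(dS).\label{second}
\end{align}
The first shows the Gibbs posterior and the second the Gibbs prior. We now describe two schemes, in which $\beta\in[0,N)$ plays the role of time.

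\subsection{With an arbitrary sampler}

Fix times $0<\beta_1<\dots<\beta_J<N$. For each $j$ and $S$, let $Q_{j,S}$ be a Markov kernel on $\Theta$, measurable in $S$, that leaves $\rho_{\beta_j,S}$ invariant. It may consist of any number of steps of any Metropolis algorithm. Draw $\theta_0$ from $\pi$, independently of $S_0$, and let $(\theta_\beta,S_\beta)$ evolve as follows.
\begin{itemize}
\item Each example $z$ of the current sample is discarded independently at rate
\[
\frac{\ell_{\theta_\beta}(z)}{N-\beta\ell_{\theta_\beta}(z)}.
\]
\item At time $\beta_j$ the parameter makes a move according to $Q_{j,S}$, where $S$ is the current sample. Otherwise it stays constant.
\end{itemize}
Put $\rho_\beta=\delta_{\theta_\beta}$, and define the \emph{work} by
\begin{equation}\label{work}
W_\beta=\int_0^\beta\rho_t(R)\,dt .
\end{equation}

We claim that the image of the measure $\exp(-W_\beta)\,\PP$ by $(\theta_\beta,S_\beta)$ is $\Gamma_\beta$. This is true at time $0$. As the process is Markov, it is enough to check that each of the two operations preserves the claim. Suppose that the parameter stays equal to $\theta$ from time $\beta$ to time $\beta'$. The weight is then multiplied by $\exp[-(\beta'-\beta)R(\theta)]$, and an example $z$ survives with probability $[N-\beta'\ell_\theta(z)]/[N-\beta\ell_\theta(z)]$. By (b) and \eqref{second}, this changes $\Gamma_\beta$ into $\Gamma_{\beta'}$. A move of the parameter at time $\beta_j$ does not change the weight, and leaves $\Gamma_{\beta_j}$ invariant by \eqref{first}. The claim follows by induction.

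\subsection{With an exact sampler}\label{exact}

In the second scheme the parameter is kept in equilibrium with the sample at all times. When the current sample is $S$, each $z\in S$ is discarded at rate
\[
\alpha_\beta(z,S)=\int\frac{\ell_\theta(z)}{N-\beta\ell_\theta(z)}\,\rho_{\beta,S}(d\theta).
\]
We put $\rho_\beta=\rho_{\beta,S_\beta}$, and the work is still given by \eqref{work}.

In classification this is simple to carry out. Each example has a clock that rings at rate $1/(N-\beta)$. When it rings, a rule is drawn from the Gibbs posterior of the current sample, and the example is discarded if this rule misclassifies it. Reaching $\beta=N/2$ takes at most $N\log2$ draws on average.

To compute the law of a trajectory, write $\rho_{\beta,S}[\ell(z)]=\int\ell_\theta(z)\rho_{\beta,S}(d\theta)$. The definitions give
\begin{equation}\label{two}
\frac{\partial}{\partial\beta}\log Z_\beta(S)=-\sum_{z\in S}\alpha_\beta(z,S),\qquad
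\alpha_\beta(z,S+z)\frac{Z_\beta(S+z)}{Z_\beta(S)}=\frac1N\rho_{\beta,S}[\ell(z)].
\end{equation}
Given $S_0$, consider the trajectories in which exactly $z_1,\dots,z_j$ are discarded before $\beta$, at times $t_1<\dots<t_j$. Put $t_0=0$, $t_{j+1}=\beta$ and $S^i=S_0-z_1-\dots-z_i$. By the first relation in \eqref{two}, the probability that nothing happens between $t_i$ and $t_{i+1}$ is $Z_{t_{i+1}}(S^i)/Z_{t_i}(S^i)$. By the second, and because $Z_0=1$, the density in $(t_1,\dots,t_j)$ is
\[
\prod_{i=0}^j\frac{Z_{t_{i+1}}(S^i)}{Z_{t_i}(S^i)}\prod_{i=1}^j\alpha_{t_i}(z_i,S^{i-1})=Z_\beta(S^j)\,N^{-j}\prod_{i=1}^j\rho_{t_i,S^i}[\ell(z_i)].
\]
We sum over $j$ and $z_1,\dots,z_j$, and apply (c). For any measurable $g\ge0$ we obtain
\[
\PP\bigl[\exp(-W_\beta)g(S_\beta)\bigr]=\Po\bigl[Z_\beta(S)\,g(S)\,T(S)\bigr],
\]
where, with $S^i=S+z_{i+1}+\dots+z_j$,
\[
T(S)=\sum_{j\ge0}\int_{0<t_1<\dots<t_j<\beta}\exp\Bigl(-\sum_{i=0}^j\int_{t_i}^{t_{i+1}}\rho_{t,S^i}(R)\,dt\Bigr)\prod_{i=1}^j\rho_{t_i,S^i}[\ell(z_i)]\,P(dz_i)\,dt_i .
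\]
Consider the process that starts from $S$ at time $\beta$, runs backward to time $0$, and in state $S'$ adds an example $z$ at rate $\rho_{t,S'}[\ell(z)]P(dz)$. Its total jump rate is $\rho_{t,S'}(R)\le1$, so it does not explode. The $j$th term of $T(S)$ is the probability that it makes exactly $j$ jumps. Hence $T(S)=1$. In view of \eqref{first}, we have established the following for both schemes.

\begin{thm}\label{identity}
For any $\beta\in[0,N)$ and any measurable $g\ge0$,
\[
\PP\Bigl\{\exp(-W_\beta)\,\rho_\beta\bigl[g(\cdot,S_\beta)\bigr]\Bigr\}=\Gamma_\beta(g).
\]
In particular $\PP[\exp(-W_\beta)\rho_\beta(h)]=\pi[\exp(-\beta R)h]$ for any measurable $h:\Theta\to\mathbb R_+$.
\end{thm}

When all rules have the same expected error rate, this says that a draw from $\rho_\beta$ has exactly the law $\pi$. Unlike the ordinary Gibbs posterior, the process has no preference for the parts of the model that are better at fitting noise.

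\section{The second law}

\subsection{Bounds in mean and deviation bounds}

This section applies to both schemes. Let $F(\gamma)=-\log\pi[\exp(-\gamma R)]$. Fix $0\le\gamma<k\le\beta<N$ and draw $\wt_\beta$ from $\rho_\beta$, conditionally on the trajectory. In the first scheme $\wt_\beta$ is just $\theta_\beta$.

To treat means and deviations together, consider any event $A$ with $\PP(A)\ge\epsilon>0$, and put $\QQ=\PP(\cdot\,|A)$ and $\xi=\log(1/\epsilon)$. By Jensen's inequality, any integrable random variable $U$ satisfies
\begin{equation}\label{jensen}
\QQ(U)\le\log\PP[\exp(U)]+\xi .
\end{equation}
Theorem \ref{identity} at a time $t\in[k,\beta]$, with $h=\exp[(t-\gamma)R]$, and Jensen's inequality for $\rho_t$ give
\[
\PP\bigl\{\exp\bigl[(t-\gamma)\rho_t(R)-W_t\bigr]\bigr\}\le\exp[-F(\gamma)].
\]
Therefore
\begin{equation}\label{clausius}
\QQ\bigl[\rho_t(R)\bigr]\le\frac{\QQ(W_t)-F(\gamma)+\xi}{t-\gamma}.
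\end{equation}
At $t=\beta$ the same argument applies with $R(\wt_\beta)$ in place of $\rho_\beta(R)$.

The function $t\mapsto\QQ(W_t)$ is Lipschitz, and its derivative is almost everywhere the left-hand side of \eqref{clausius}. The derivative of the right-hand side is thus the left-hand side minus the right-hand side, divided by $t-\gamma$. So \eqref{clausius} says that its own right-hand side is non-increasing in $t$, and we may replace its value at $\beta$ with its value at $k$.

\begin{lemma}\label{conditional}
For any $0\le\gamma<k\le\beta<N$ and any event $A$ with $\PP(A)\ge\epsilon$,
\[
\PP\bigl[R(\wt_\beta)\,\big|\,A\bigr]\le\frac{\PP(W_k\,|\,A)-F(\gamma)+\log(1/\epsilon)}{k-\gamma}.
\]
\end{lemma}

Take $\gamma=0$. Choosing for $A$ the sure event gives a bound in mean. If the event $\{R(\wt_\beta)>(W_k+\xi)/k\}$ had probability at least $\epsilon$, choosing it for $A$ would contradict the lemma. Lastly $W_t\le t$, so that $\PP[\rho_t(R)]\le\exp(t)\pi(R)$ by Theorem \ref{identity}, and the limit of $\PP(W_k)/k$ at $k=0$ is at most $\pi(R)$. This gives our first main result.

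\begin{thm}[Second law]\label{secondlaw}
For any loss function with values in $[0,1]$, any prior $\pi$, any distribution $P$ and any sampler, the average $k\mapsto k^{-1}\int_0^k\PP[\rho_t(R)]\,dt$ is non-increasing, and for any $0<k\le\beta<N$,
\[
\PP\bigl[R(\wt_\beta)\bigr]\le\frac1k\int_0^k\PP\bigl[\rho_t(R)\bigr]\,dt\le\pi(R).
\]
Moreover, for any such $k$ and $\beta$, with probability at least $1-\epsilon$,
\[
R(\wt_\beta)\le\frac1k\int_0^k\rho_t(R)\,dt+\frac{\log(1/\epsilon)}k .
\]
\end{thm}

The monotone quantity is the running average. We do not claim that $\PP[\rho_\beta(R)]$ itself is monotone.

Positive values of $\gamma$ localize the bound. The \emph{dissipation} $\PP(W_k)-F(k)$ is non-negative by Theorem \ref{identity}, and the bound in mean of Lemma \ref{conditional} can be rewritten as
\[
\PP\bigl[R(\wt_\beta)\bigr]\le\pi_{\exp(-\gamma R)}(R)+\frac{\PP(W_k)-F(k)-\K\bigl[\pi_{\exp(-\gamma R)},\pi_{\exp(-kR)}\bigr]}{k-\gamma}.
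\]
Thus, once the dissipation at some time $k$ is smaller than this divergence, the process does at least as well as $\pi_{\exp(-\gamma R)}$ at all later times. In Catoni's terms, its effective temperature, taken in mean, never rises above $1/\gamma$ again.

\subsection{Unbiased empirical bounds}

The early part of the run can in turn be controlled by the training error. Let $k<b<N$. Since $L_t\le1$, we have $\Gamma_t[\exp(bR)L_b]\le1$. Moreover
\[
L_b(\theta,S_t)\ge L_b(\theta,S_0)\ge\exp\Bigl(-\frac{b\,r(\theta)}{1-b/N}\Bigr).
\]
Theorem \ref{identity} and Jensen's inequality then give, for $t\le k$,
\[
\PP\bigl[\rho_t(R)\bigr]\le\frac{\PP[\rho_t(r)]}{1-b/N}+\frac{\PP(W_k)}b .
\]
We integrate over $t\in[0,k]$, solve for $\PP(W_k)$, choose $b=\sqrt{kN}$, and apply Theorem \ref{secondlaw}.

\begin{cor}
For any sampler and any $\beta\in(0,N)$,
\[
\PP\bigl[R(\wt_\beta)\bigr]\le\inf_{0<k\le\beta}\Bigl(1-\sqrt{k/N}\Bigr)^{-2}\frac1k\int_0^k\PP\bigl[\rho_t(r)\bigr]\,dt .
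\]
\end{cor}

If the sampler reaches a small training error while $k/N$ is small, the expected error rate is therefore small for the rest of the run, however large the model is.

\chapter{Adaptation without selection}

\section{Local bounds for mixtures of priors}

\subsection{Assumptions}

From now on we use the exact sampler of Section \ref{exact}, and our estimator is $\wt=\wt_{N/2}$. Any final time between $N/128$ and $N$ would give the same bounds. By Lemma \ref{conditional}, it is enough to bound the work up to a time $k$ that we may choose with full knowledge of $P$.

Consider any representation of the prior as a mixture,
\[
\pi=\int_M\pi^m\,\mu(dm),
\]
where $\mu$ is a probability measure on an index set $M$ and $m\mapsto\pi^m$ is a regular conditional probability measure. Fix a reference level $\oR\in\mathbb R$ and put $H=R-\oR$. We assume that there are constants $v,x,d\ge0$, and for each $m$ a measurable function $\ol_m$ with values in $[0,1]$, such that
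\begin{align}
V_m(\theta):=P\bigl[(\ell_\theta-\ol_m)^2\bigr]&\le v+xH(\theta)&&\text{for $\pi^m$-almost all }\theta,\label{V}\\
\pi^m_{\exp(-\gamma R)}(H)&\le d/\gamma&&\text{for all }\gamma>0.\label{D}
\end{align}
None of these objects is known to the estimator. When there is one component, $\oR=R^*$ and $\ol_m=\ell_{\widetilde\theta}$, one can take for $v$ the value at $x$ of Catoni's expected margin function. In general nothing is assumed about the distances between the centres $\ol_m$, nor about the size of $M$.

We put
\[
G(\gamma)=-\log\pi[\exp(-\gamma H)],\qquad G_m(\gamma)=-\log\pi^m[\exp(-\gamma H)],\qquad E(\gamma)=\sup_{m\in M}G_m'(\gamma).
\]
The functions $G_m$ are concave, and $G'_m(\gamma)=\pi^m_{\exp(-\gamma R)}(H)$. Thus $E$ is bounded and non-increasing, and $E(\gamma)\le d/\gamma$. Since $G'(\gamma)$ is a weighted average of the $G_m'(\gamma)$, the function
\begin{equation}\label{Delta}
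\Delta(k)=\int_0^k\bigl[E(\gamma)-G'(\gamma)\bigr]d\gamma=\int_0^k\Bigl[\sup_{m\in M}\pi^m_{\exp(-\gamma R)}(R)-\pi_{\exp(-\gamma R)}(R)\Bigr]d\gamma
\end{equation}
is non-negative and non-decreasing. It vanishes when $R$ has the same distribution under all the $\pi^m$, and in particular when there is one component.

\subsection{Fluctuations under the annealed measure}

We first show that, under $\Gamma_\beta$, the posterior mean of $H$ has small upper deviations. Let $\beta>0$, $s>0$ and $q\ge2$ be such that $q\beta\le N/5$. Put
\[
\tau=\frac{2q\beta^2}N,\qquad\gamma=\beta-s-\tau x,\qquad I=\exp(\beta\oR)\,\Po\Bigl\{Z_\beta(S)\,\rho_{\beta,S}[\exp(sH)]^q\Bigr\},
\]
and suppose that $\gamma>0$. As $\exp(\beta\oR)L_\beta=\exp(-\beta H)\,d\Po_{\beta,\theta}/d\Po$, we have
\[
I=\Po\biggl\{\pi\Bigl[e^{-(\beta-s)H}\frac{d\Po_{\beta,\theta}}{d\Po}\Bigr]^q\,\pi\Bigl[e^{-\beta H}\frac{d\Po_{\beta,\theta}}{d\Po}\Bigr]^{1-q}\biggr\}.
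\]
The function $(a,b)\mapsto a^qb^{1-q}$ is convex on $(0,\infty)^2$, so that $I\le\int I_m\,\mu(dm)$, where $I_m$ is the same expression with $\pi^m$ in place of $\pi$. This function is also homogeneous of degree one, which lets us change the reference measure separately in each $I_m$. This is the reason why the distances between components play no role. Let $\Po_m$ be the Poisson law with intensity $(N-\beta\ol_m)P$, and let $\Lambda_\theta=d\Po_{\beta,\theta}/d\Po_m$. Then
\begin{equation}\label{Im}
I_m=\Po_m\Bigl\{\pi^m\bigl[e^{-(\beta-s)H}\Lambda\bigr]^q\,\pi^m\bigl[e^{-\beta H}\Lambda\bigr]^{1-q}\Bigr\}.
\end{equation}

We need the moments of $\Lambda_\theta$ of orders $p\in\{2q,\,2-2q\}$. Put $\phi=(N-\beta\ell_\theta)/(N-\beta\ol_m)$. By (a),
\[
\log\Po_m(\Lambda_\theta^p)=P\Bigl\{(N-\beta\ol_m)\bigl[\phi^p-1-p(\phi-1)\bigr]\Bigr\}.
\]
We have $1-\beta/N\le\phi\le(1-\beta/N)^{-1}$, $|p-2|\le2q$ and $p(p-1)>0$. Taylor's formula therefore gives
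\[
\log\Po_m(\Lambda_\theta^p)\le\frac{p(p-1)}2\Bigl(1-\frac\beta N\Bigr)^{-2q-1}\frac{\beta^2}NV_m(\theta)\le p(p-1)\frac{\beta^2}NV_m(\theta),
\]
where the last step uses $(1-\beta/N)^{2q+1}\ge1-(2q+1)\beta/N\ge1/2$. In other words $\Po_m[(\Lambda_\theta/b_\theta)^p]\le1$, where $b_\theta=\exp[(p-1)\beta^2V_m(\theta)/N]$.

Let $f$ be a bounded positive function on $\Theta$. Jensen's inequality, applied to the convex function $t\mapsto t^p$ and to the probability measure proportional to $fb\,\pi^m$, yields
\[
\Po_m\bigl[\pi^m(f\Lambda)^p\bigr]\le\pi^m(fb)^p .
\]
By \eqref{V}, $\pi^m$-almost surely, $b\le\exp(\tau v+\tau xH)$ when $p=2q$, and $b\ge\exp(-\tau v-\tau xH)$ when $p=2-2q$. We apply the Cauchy--Schwarz inequality to \eqref{Im}, and then use the concavity of $G_m$:
\begin{align*}
\log I_m&\le2q\tau v-qG_m(\gamma)+(q-1)G_m(\beta+\tau x)\\
&\le2q\tau v-G_m(\gamma)+(q-1)(s+2\tau x)E(\gamma).
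\end{align*}
Since $\int\exp[-G_m(\gamma)]\mu(dm)=\exp[-G(\gamma)]$, we arrive at the following bound.

\begin{lemma}\label{equilibrium}
Under assumption \eqref{V}, with the above notation,
\[
\log I\le-G(\gamma)+(q-1)(s+2\tau x)E(\gamma)+2q\tau v .
\]
\end{lemma}

\subsection{Bounding the work}

Let $A$, $\QQ$ and $\xi$ be as in \eqref{jensen}, and put $w(\beta)=\QQ(W_\beta)-\beta\oR$. Because the sampler is exact, $w'(\beta)=\QQ[\rho_{\beta,S_\beta}(H)]$ almost everywhere. Theorem \ref{identity} shows that
\[
\PP\bigl\{\exp\bigl[qs\,\rho_\beta(H)-W_\beta+\beta\oR\bigr]\bigr\}\le\PP\bigl\{\exp(-W_\beta+\beta\oR)\,\rho_\beta[\exp(sH)]^q\bigr\}=I.
\]
With \eqref{jensen} and Lemma \ref{equilibrium}, this gives
\begin{equation}\label{ode}
qs\,w'(\beta)\le w(\beta)+\xi-G(\gamma)+(q-1)(s+2\tau x)E(\gamma)+2q\tau v .
\end{equation}

We now let $q$ and $s$ depend on $\beta$, in such a way that the errors made at high temperatures can be summed without a logarithmic factor. Fix $0<k\le N/(128\max\{1,x\})$, and for $0<\beta\le k$ choose
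\[
u=\Bigl(\frac\beta k\Bigr)^{1/4},\qquad q=\frac{16}{u^2},\qquad\gamma=\beta\Bigl(1-\frac u2\Bigr),\qquad s=\frac{u\beta}2-\tau x .
\]
Then $q\beta=16ku^2\le N/8$ and $\tau=32ku^2\beta/N$, so that $\tau x\le u^2\beta/4$ and $s\ge u\beta/4$. These choices are thus admissible, and they satisfy
\[
\frac1{qs}\le\frac u{4\beta},\qquad\frac{\tau x}s\le u,\qquad\frac\tau s\le\frac{128ku}N,\qquad\frac{d\gamma}{d\beta}=1-\frac{5u}8 .
\]
Consider the Lipschitz function
\[
y(\beta)=w(\beta)+\xi+\Delta(k)-\int_0^{\gamma(\beta)}E(t)\,dt .
\]
By \eqref{Delta},
\begin{equation}\label{ybound}
w(\beta)+\xi-G[\gamma(\beta)]\le y(\beta).
\end{equation}
Dividing \eqref{ode} by $qs$, we obtain almost everywhere
\[
y'\le\frac y{qs}+\chi E(\gamma)+\frac{2\tau v}s,\qquad\text{where}\quad\chi=\Bigl(1-\frac1q\Bigr)\Bigl(1+\frac{2\tau x}s\Bigr)-1+\frac{5u}8 .
\]
Here $0\le5u/8-u^2/16\le\chi\le21u/8$ and $E(\gamma)\le d/\gamma\le2d/\beta$. Hence
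\[
y'\le\frac y{qs}+\frac{21\,u\,d}{4\beta}+\frac{256\,u\,kv}N .
\]
We have $\int_0^ku\beta^{-1}d\beta=4$ and $\int_0^ku\,d\beta=4k/5$, and in particular $\int_0^k(qs)^{-1}d\beta\le1$. We multiply by $\exp[-\int_0^\beta(qs)^{-1}]$ and integrate, starting from $y(0)=\xi+\Delta(k)$. This gives
\[
y(k)\le e\Bigl[\xi+\Delta(k)+21d+\frac{1024\,k^2v}{5N}\Bigr].
\]
Finally $\gamma(k)=k/2$. Lemma \ref{conditional}, which carries the bound from time $k$ to time $N/2$, and \eqref{ybound} show that
\[
\QQ\bigl[R(\wt)\bigr]-\oR\le\frac{w(k)-G(k/2)+\xi}{k/2}\le\frac{2y(k)}k .
\]
The resulting bound depends on $A$ only through $\epsilon$. We choose for $A$ the sure event, or argue by contradiction with the event that $R(\wt)$ exceeds the bound, and obtain our second main result.

\begin{thm}\label{main}
Consider any representation of $\pi$ as a mixture satisfying \eqref{V} and \eqref{D}, any $\epsilon\in(0,1)$ and any $0<k\le N/(128\max\{1,x\})$. With probability at least $1-\epsilon$,
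\[
R(\wt)\le\oR+\frac{115\,d+6\Delta(k)+6\log(1/\epsilon)}k+1114\,\frac{kv}N .
\]
Consequently, putting $D=d+\Delta(N)+\log(1/\epsilon)$, with probability at least $1-\epsilon$,
\begin{equation}\label{optimized}
R(\wt)\le\oR+716\sqrt{\frac{vD}N}+14720\max\{1,x\}\frac DN .
\end{equation}
The mean $\PP[R(\wt)]$ satisfies the same bounds without the term $\log(1/\epsilon)$.
\end{thm}

To get \eqref{optimized}, take for $k$ the smaller of $[115DN/(1114v)]^{1/2}$ and $N/(128\max\{1,x\})$. If $D=0$ in the bound in mean, let $k$ tend to $0$.

\section{Rates of convergence}

\subsection{Without assumptions}

Take one component and $\ol_m=0$. For any probability measure $\nu$ on $\Theta$, put $\oR=\nu(R)$. Then \eqref{V} holds with $v=\nu(R)$ and $x=1$, because $\ell_\theta^2\le\ell_\theta$. Moreover \eqref{D} holds with $d=\K(\nu,\pi)$, because $\gamma\pi_{\exp(-\gamma R)}(R)\le F(\gamma)\le\gamma\nu(R)+\K(\nu,\pi)$.

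\begin{cor}
For any $\pi$ and $P$,
\[
\PP\bigl[R(\wt)\bigr]\le\inf_\nu\Bigl\{\nu(R)+716\sqrt{\frac{\nu(R)\K(\nu,\pi)}N}+14720\,\frac{\K(\nu,\pi)}N\Bigr\}.
\]
\end{cor}

\subsection{Under a margin assumption in each component}

Suppose now that there are $c\in(0,1]$, $\kappa\ge1$, $d>0$ and points $\theta_m\in\Theta$ such that, for every $m$,
\begin{equation}\label{local}
R(\theta)-R^*\ge c\,M'(\theta,\theta_m)^\kappa\quad\text{$\pi^m$-a.s.},\qquad\pi^m_{\exp(-\gamma R)}(R)-R^*\le\frac d\gamma\quad(\gamma>0).
\end{equation}
Take $\oR=R^*$ and $\ol_m=\ell_{\theta_m}$. For any $\eta>0$ we have $(H/\eta)^{1/\kappa}\le1+H/\eta$, so that \eqref{V} holds with $v=(\eta/c)^{1/\kappa}$ and $x=v/\eta$. The choice
\[
\eta=c^{-\frac1{2\kappa-1}}(D/N)^{\frac\kappa{2\kappa-1}}
\]
makes both $\sqrt{vD/N}$ and $xD/N$ equal to $\eta$. Moreover $D/N\le\eta$ when $D\le N$, and $\eta>1$ otherwise. Thus \eqref{optimized} bounds the excess risk by $16000\,\eta$. As for $\Delta$, its integrand is at most $\sup_mG'_m(\gamma)-\inf_mG'_m(\gamma)$, and $0\le G_m'(\gamma)\le\min\{1,d/\gamma\}$. Integrating, we obtain the following.

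\begin{cor}\label{rates}
If $\pi$ is a mixture of priors satisfying \eqref{local}, then for any $\epsilon\in(0,1)$, with probability at least $1-\epsilon$,
\[
R(\wt)-R^*\le16000\;c^{-\frac1{2\kappa-1}}\Bigl(\frac{d+\Delta(N)+\log(1/\epsilon)}N\Bigr)^{\frac\kappa{2\kappa-1}} .
\]
We always have $\Delta(N)\le d\,[1+\log_+(N/d)]$. If there are $d_0$ and $a,b>0$ such that
\[
\bigl|\gamma\,\pi^m_{\exp(-\gamma R)}(R-R^*)-d_0\bigr|\le b\gamma^{-a}\qquad(m\in M,\ \gamma\ge1),
\]
then $\Delta(N)\le1+2b/a$.
\end{cor}

The exponent is already optimal for one component; see the comments following Corollary 2.1.17 in \citet{Catoni}. The minimizers $\theta_m$ may form a class of any size, with infinite Vapnik--Cervonenkis dimension, since only the dimension within components is counted.

As an illustration, let $\Theta$ be a compact Riemannian manifold on which $\pi$ has a smooth positive density, $R$ is smooth and $M'(\theta,\theta')\le C\operatorname{dist}(\theta,\theta')$. Suppose that $\arg\min R$ is a closed submanifold of constant codimension $p\ge1$, and that the Hessian of $R$ is non-degenerate in the normal directions. Disintegrate $\pi$ along the normal discs of a tubular neighbourhood, and add to each component the restriction of $\pi$ to the complement of this neighbourhood. Then \eqref{local} holds with $\kappa=2$, and Laplace's method gives the last condition of the corollary with $d_0=p/2$ and $a=1/2$. The rate is $N^{-2/3}$, with no logarithmic factor.

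\subsection{Comparison with a tuned Gibbs posterior}

We finally show that, in classification, $\Delta$ is at most a price paid for adaptation. In this subsection the losses take values in $\{0,1\}$, the sample has fixed size $N$, and nothing is discarded. Let $0<\lambda\le N/(24\max\{1,x\})$, and let $\theta^\lambda$ be drawn from $\pi_{\exp(-\lambda r)}$. Its law has density $g(\theta)=\PP(p_\theta)$ with respect to $\pi$, where $p_\theta=\exp[-\lambda r(\theta)]/\pi[\exp(-\lambda r)]$.

Changing one example multiplies $p_\theta$ by at most $\exp(2\lambda/N)$. This is the stability property used by \citet{McT}. Under $\PP_\theta=p_\theta\PP/g(\theta)$, the density of each example with respect to $P$ therefore differs from $1$ by at most $\exp(2\lambda/N)-1\le3\lambda/N$. By Jensen's inequality,
\[
\log\frac{g(\theta')}{g(\theta)}=\log\PP_\theta\bigl\{e^{-\lambda[r(\theta')-r(\theta)]}\bigr\}\ge-\lambda\bigl[R(\theta')-R(\theta)\bigr]-\frac{3\lambda^2}NM'(\theta,\theta').
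\]
Put $U=\log g+\lambda H$ and $\tau=6\lambda^2/N$. By symmetry, and because $M'(\theta,\theta')\le2V_m(\theta)+2V_m(\theta')$,
\[
|U(\theta)-U(\theta')|\le\tau\bigl[V_m(\theta)+V_m(\theta')\bigr].
\]
Hence $|U-u_m|\le\tau V_m$, where $u_m=\sup_\Theta(U-\tau V_m)$. Using \eqref{V}, then \eqref{D} and $\tau x\le\lambda/4$, we find
\begin{align*}
\PP\bigl[e^{\lambda H(\theta^\lambda)/2}\bigr]&=\frac{\pi(e^{U-\lambda H/2})}{\pi(e^{U-\lambda H})}\le\sup_m\frac{\pi^m(e^{U-\lambda H/2})}{\pi^m(e^{U-\lambda H})}\\
&\le\sup_m\exp\bigl[2\tau v+G_m(\lambda+\tau x)-G_m(\lambda/2-\tau x)\bigr]\le5^d\exp(2\tau v).
\end{align*}
Markov's inequality concludes the argument.

\begin{prop}\label{tuned}
Under \eqref{V} and \eqref{D}, for any $0<\lambda\le N/(24\max\{1,x\})$, with probability at least $1-\epsilon$,
\[
R(\theta^\lambda)\le\oR+\frac{2d\log5+2\log(1/\epsilon)}\lambda+\frac{24\lambda v}N .
\]
\end{prop}

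The rate of Corollary \ref{rates} is thus attained without $\Delta$, for every mixture, by a statistician who knows $c$, $\kappa$ and $d$ and who fixes $\epsilon$ in advance.

\appendix
\chapter{Two examples}

\section{Cooling without discarding}

Let $X$ be uniform on $\{1,\dots,N^3\}$, and let $Y\in\{0,1\}$ be independent of $X$, with $P(Y=1)=0.45$. Let $\pi$ put mass $1/2$ on the constant rule $f=0$, and spread the other half uniformly over all binary rules. Then $R(f)=0.45+0.1\,P[f(X)=1]$ and $\pi(R)=0.475$.

With probability tending to one as $N\to\infty$, the $n$ observed patterns are distinct. The factor $L_{N/2}(\cdot,S_0)$ then has mean $(3/4)^n$ under the uniform part of the prior, and is equal to $2^{-(0.45+o(1))n}$ at $f=0$. Since $2^{-0.45}<3/4$, the uniform part dominates. The expected error rate of the ordinary Gibbs posterior $\rho_{N/2,S_0}$ therefore tends to $1/2$, which is worse than that of the prior.

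On the other hand, \eqref{V} and \eqref{D} hold with one component, $\oR=0.45$, $v=0$, $x=10$ and $d=\log2$. At the same final temperature, our estimator satisfies $\PP[R(\wt)]=0.45+O(1/N)$.

\section{Thresholding with two optimal rules}

With probability $1/2$, let $X$ be a special point $*$ and let $Y$ be a fair coin. Otherwise let $X$ be uniform on $[0,1]$ and let $Y=0$. The rule with parameter $(\sigma,t)\in\{0,1\}\times[0,1]$ predicts $\sigma$ at $*$ and $\mathbf 1(X<t)$ elsewhere. The prior is uniform.

Here $R(\sigma,t)=1/4+t/2$. The two minimizers are at distance $M'=1/2$, so that \eqref{classical} fails for every $\kappa$. Taking $m=\sigma$, however, \eqref{local} holds with $c=\kappa=d=1$ and $\Delta=0$. Hence
\[
\PP\bigl[R(\wt)\bigr]-R^*=O(1/N).
\]

\emph{This rate cannot be certified.} Consider any estimator $(\widehat\sigma,\widehat t)$ based on $N$ examples, and any statistic $\widehat B$ that bounds its excess risk with probability at least $0.9$ under every distribution. Changing the bias of the coin by $\pm\delta$, with $\delta=1/(10\sqrt N)$, makes one value of $\sigma$ cost $\delta$. By Pinsker's inequality, it moves the law of the sample by at most $0.1$ in total variation. Under $P$, each of the two events $\{\widehat B<\delta,\ \widehat\sigma=\sigma\}$ therefore has probability at most $0.2$. Thus $\widehat B\ge1/(10\sqrt N)$ with probability at least $0.6$.

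\emph{Validation does not reach it.} Take a training sample and a validation sample of size $N$ each, with empirical error rates $r$ and $\widetilde r$. Let $\widehat\lambda\in[0,\infty]$ minimize $\pi_{\exp(-\lambda r)}(\widetilde r)$. Write $r(\sigma,t)=r_*(\sigma)+r_1(t)$, and similarly for $\widetilde r$. The variables
\[
\zeta=\sqrt N\,[r_*(1)-r_*(0)]\qquad\text{and}\qquad\widetilde\zeta=\sqrt N\,[\widetilde r_*(1)-\widetilde r_*(0)]
\]
converge in law to independent centred Gaussian variables of variance $1/2$. The posterior is a product measure, and for $\lambda=a\sqrt N$,
\begin{equation}\label{holdout}
\sqrt N\,\bigl[\pi_{\exp(-\lambda r)}(\widetilde r)-\widetilde r_*(0)\bigr]=\frac{\widetilde\zeta}{1+e^{a\zeta}}+\sqrt N\,\pi_{\exp(-\lambda r)}(\widetilde r_1).
\end{equation}
By Chernoff's bound on a geometric grid, $r_1(t)$ and $\widetilde r_1(t)$ are equal to $[1+o(1)]\,t/2$ in probability, uniformly in $t\ge N^{-3/4}$. For fixed $a>0$, it follows that $\sqrt N\,\pi_{\exp(-\lambda r)}(\widetilde r_1)$ and $\sqrt N\,\pi_{\exp(-\lambda r)}(t/2)$ both tend to $1/a$ in probability.

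The event $\{0.1\le\zeta\le0.2,\ \widetilde\zeta\le-1\}$ has a positive limiting probability. On it, \eqref{holdout} is at most $0.119\,\widetilde\zeta+0.1+o(1)$ for $a=10$, and at least $0.007\,\widetilde\zeta$ for every $a\ge50$. The first value is the smaller, so that $\widehat\lambda<50\sqrt N$. Since $r_1$ is non-decreasing in $t$, the posterior mean of $t$ is non-increasing in $\lambda$. We conclude that, with a probability bounded away from zero for large $N$,
\[
\pi_{\exp(-\widehat\lambda r)}(R)-R^*\ge\frac1{51\sqrt N}.
\]

\begin{thebibliography}{99}

\bibitem[Bousquet et~al.(2022)]{Bousquet}
Bousquet, O., Daniely, A., Kaplan, H., Mansour, Y., Moran, S. and Stemmer, U. (2022). Monotone learning. In \emph{Conference on Learning Theory}.

\bibitem[Catoni(2007)]{Catoni}
Catoni, O. (2007). \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. IMS Lecture Notes--Monograph Series 56. arXiv:0712.0248.

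\bibitem[Crooks(2000)]{Crooks}
Crooks, G.~E. (2000). Path-ensemble averages in systems driven far from equilibrium. \emph{Phys. Rev. E} 61, 2361--2366.

\bibitem[Gr\"unwald(2012)]{Grunwald}
Gr\"unwald, P. (2012). The safe Bayesian. In \emph{Algorithmic Learning Theory}, 169--183.

\bibitem[Gr\"unwald and Langford(2007)]{GL}
Gr\"unwald, P. and Langford, J. (2007). Suboptimal behavior of Bayes and MDL in classification under misspecification. \emph{Machine Learning} 66, 119--149.

\bibitem[Harel et~al.(2025)]{Harel}
Harel, I., Wolanowsky, Y., Vardi, G., Srebro, N. and Soudry, D. (2025). Temperature is all you need for generalization in Langevin dynamics and other Markov processes. In \emph{Advances in Neural Information Processing Systems}. arXiv:2505.19087.

\bibitem[Jarzynski(1997)]{Jarzynski}
Jarzynski, C. (1997). Nonequilibrium equality for free energy differences. \emph{Phys. Rev. Lett.} 78, 2690--2693.

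\bibitem[Koltchinskii(2006)]{Koltchinskii}
Koltchinskii, V. (2006). Local Rademacher complexities and oracle inequalities in risk minimization. \emph{Ann. Statist.} 34, 2593--2656.

\bibitem[Koolen et~al.(2016)]{KGE}
Koolen, W.~M., Gr\"unwald, P. and van Erven, T. (2016). Combining adversarial guarantees and stochastic fast rates in online learning. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Last and Penrose(2017)]{LP}
Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

\bibitem[Mammen and Tsybakov(1999)]{MT}
Mammen, E. and Tsybakov, A.~B. (1999). Smooth discrimination analysis. \emph{Ann. Statist.} 27, 1808--1829.

\bibitem[McAllester(1999)]{McAllester}
McAllester, D.~A. (1999). Some PAC-Bayesian theorems. \emph{Machine Learning} 37, 355--363.

\bibitem[McSherry and Talwar(2007)]{McT}
McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. In \emph{Foundations of Computer Science}, 94--103.

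\bibitem[Mourtada et~al.(2023)]{MVZ}
Mourtada, J., Va\v{s}kevi\v{c}ius, T. and Zhivotovskiy, N. (2023). Local risk bounds for statistical aggregation. In \emph{Conference on Learning Theory}. arXiv:2306.17151.

\bibitem[Neal(2001)]{Neal}
Neal, R.~M. (2001). Annealed importance sampling. \emph{Statistics and Computing} 11, 125--139.

\bibitem[Tsybakov(2004)]{Tsybakov}
Tsybakov, A.~B. (2004). Optimal aggregation of classifiers in statistical learning. \emph{Ann. Statist.} 32, 135--166.

\bibitem[Wang and Yang(2026)]{WY}
Wang, C. and Yang, Y. (2026). PAC-Bayes bounds for Gibbs posteriors via singular learning theory. arXiv:2604.17219.

\bibitem[Zhang and De~Sa(2019)]{ZD}
Zhang, R. and De~Sa, C. (2019). Poisson-minibatching for Gibbs sampling with convergence rate guarantees. In \emph{Advances in Neural Information Processing Systems}. arXiv:1911.09771.

\bibitem[Zhu et~al.(2026)]{ZOS}
Zhu, X., Ohannessian, M.~I. and Srebro, N. (2026). Overfitting and generalizing with (PAC) Bayesian prediction in noisy binary classification. arXiv:2603.22644.

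\end{thebibliography}

\end{document}
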